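# Near-Optimal Quantum Algorithm for Distributionally Robust Optimization with Arbitrary Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization minimizes $\max_{p\in U}\sum_i p_if_i(x)$, where $f_1,\dots,f_N$ are convex Lipschitz losses and $U$ is a set of probability vectors. Classical algorithms need $\Omega(N\epsilon^{-2/3})$ queries to the losses, already when $U$ is the full simplex. The known quantum speedup for that case relies on the fact that a maximum can be evaluated in sublinear time. For a general $U$, a single evaluation can take $\Omega(N)$ quantum queries. We show that a quantum computer nevertheless solves the problem for every $U$ with $\tilde O(N+\epsilon^{-2})$ queries, and we prove a matching lower bound. Thus, up to logarithmic factors, the whole optimization costs one pass over the data plus the minimization of a single loss. For $L_g$-smooth losses we obtain $\tilde O(N+\sqrt{NL_g/\epsilon})$ queries for every $U$, which is the rate of accelerated variance reduction for the plain average.

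## 1 Introduction

Let $f_1,\dots,f_N\colon\mathbb R^d\to\mathbb R$ be convex and $L_f$-Lipschitz. Call a function $g\colon\mathbb R^N\to\mathbb R$ an *aggregator* if it is convex, nondecreasing in each coordinate, and $1$-Lipschitz in the $\ell_\infty$ norm. Given $g$ and query access to the losses, we seek a point $x$ in the Euclidean ball $\mathbb B_R$ with

$$F(x)-\min_{\mathbb B_R}F\le\epsilon,\qquad F(x):=g\big(f_1(x),\dots,f_N(x)\big).\tag{1}$$

The main example is distributionally robust optimization (DRO) [1], where $g(v)=\max_{p\in U}\langle p,v\rangle$ for an *uncertainty set* $U$ of probability vectors. It includes the average loss, the maximal loss, the average of the $k$ largest losses, divergence balls, and the worst average over any family of overlapping subpopulations. When comparing bounds we take $L_f=R=1$.

The subgradient method solves (1) with $O(N\epsilon^{-2})$ queries [2]. For the maximal loss the classical complexity is $\tilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$ [3, 4], and the same upper bound holds for group DRO and divergence balls [5]. The lower bound of Carmon, Jambulapati, Jin and Sidford [3] says that robustness can force a classical algorithm to make $\epsilon^{-2/3}$ passes over the data.

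In the quantum setting, a single nonsmooth loss still requires $\Omega(\epsilon^{-2})$ queries in high dimension [6]. For the maximal loss, Wang, Zhang and Li [7] gave an algorithm with $\tilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ queries and a lower bound of $\tilde\Omega(\sqrt N\epsilon^{-2/3})$. They motivate their problem as the case of DRO in which $U$ is the whole simplex, and they ask whether smoothness can be exploited. Their algorithm keeps the classical sequence of passes and makes each pass cheaper, using a softmax sampler adapted from [8]. For a general uncertainty set a pass cannot be made cheaper (Section 4). This raises the question of whether the quantum advantage belongs to robust optimization or only to the maximum.

**Contributions.** We show that it belongs to robust optimization, because a quantum algorithm can dispense with the repeated passes. We use the zeroth-order oracle of [7],

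$$O_f|i\rangle|x\rangle|y\rangle=|i\rangle|x\rangle|y+f_i(x)\rangle.\tag{2}$$

The notation $\tilde O$ hides factors polylogarithmic in $N$, $d$, the inverse failure probability and the scale-free accuracy parameters.

**Theorem 1 (Main theorem).** *For every aggregator, a quantum algorithm solves (1) with probability at least $2/3$ using*
$$\tilde O\big(N+(L_fR/\epsilon)^2\big)$$
*queries to $O_f$. If the losses are also $L_g$-smooth, then $\tilde O\big(N+\sqrt{NL_gR^2/\epsilon}\big)$ queries suffice. Conversely, for every $N$ there is an uncertainty set for which nonsmooth losses in high dimension require $\Omega(N+(L_fR/\epsilon)^2)$ quantum queries whenever $\epsilon<L_fR/40$.*

The same algorithm becomes sublinear when the objective contains inner maxima, as when each of $n$ examples is replaced by its worst perturbation.

**Theorem 2.** *Suppose that $[N]$ is partitioned into $n$ known blocks and that $F$ is an arbitrary aggregator of the $n$ block maxima. Put $\Gamma=(L_fR/\epsilon)^2$. Then $\tilde O(\sqrt{N(n+\Gamma)}+\Gamma)$ quantum queries suffice. For blocks of equal size, $\epsilon<L_fR/40$ and high dimension, this is optimal up to logarithmic factors in the worst case over aggregators.*

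The first bound of Theorem 1 is the case $n=N$. The other endpoint, $n=1$, is the problem of [7], so Theorem 2 improves on their bound for all $N$. Table 1 collects the comparisons.

**Table 1.** Query complexity for $L_f=R=1$, without logarithmic factors. The last three rows concern smooth losses, with $\kappa=L_g/\epsilon\in[1,\epsilon^{-2}]$.

| Reference | Aggregator | Oracle | Upper bound | Lower bound |
|---|---|---|---|---|
| [2] | any | classical | $N\epsilon^{-2}$ | — |
| [3, 4] | maximum | classical | $N\epsilon^{-2/3}+\epsilon^{-2}$ | $N\epsilon^{-2/3}+\epsilon^{-2}$ |
| [5] | groups, divergences | classical | $N\epsilon^{-2/3}+\epsilon^{-2}$ | — |
| [7] | maximum | quantum | $\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3}$ | $\sqrt N\epsilon^{-2/3}$ |
| **this work** | **any** | quantum | $N+\epsilon^{-2}$ | $N+\epsilon^{-2}$ |
| [9] | any | classical | $N\sqrt\kappa$ | — |
| [3] | maximum | classical | — | $N\kappa^{1/3}+\sqrt{N\kappa}$ |
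| **this work** | **any** | quantum | $N+\sqrt{N\kappa}$ | $N$ |

The smooth bound matches the rate of Katyusha [10] for averages. We do not prove that its second term is necessary. Quantum lower bounds for smooth averages were first studied in [11], and the absence of a quantum speedup for them in high dimension is reported in [12].

**Techniques.** We never evaluate the objective along the way, and we never sample from the worst-case distribution. The algorithm has two parts.

The first part is a cutting-plane method [13] that keeps a lower model of every loss. It gives each loss a *tolerance* $\sigma_i$, chosen so that raising all losses by their tolerances barely changes the objective. It also gives each loss a dual weight $q_i$. A logarithmic barrier ensures $q_i\sigma_i\gtrsim\epsilon/N$, whatever the shape of $U$. Suppose that the model of some loss is too low by $b$ tolerances at the current point. Adding one cut then raises the model optimum by an amount *linear* in $b$. Consequently, the sizes $b$ of all corrections sum to $\tilde O(N+\epsilon^{-2})$. Separate lower models are familiar from SDCA and MISO for averages [14, 15], and barriers from analytic-center methods [16].

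The second part finds the corrections. Searching for violated constraints with Grover's algorithm, as in the quantum perceptron [17], could cost $\sqrt N$ per correction. We instead correct errors of size $b$ only while they affect at least about a $b^{-2}$ fraction of the losses. Quantum search finds such an error with $\tilde O(b)$ queries, which the linear progress pays for. Classical sampling would need about $b^2$.

The remaining errors have a bounded second moment, and we remove them by averaging about $\sqrt N$ successive points. During a fraction $\tau$ of the run, at most $N\tau^2$ losses can accumulate a noticeable error. All of them can be found with $\tilde O(N\tau)$ queries, so each time scale costs one pass. Offenders move to a smaller class that is policed separately. This promotion rule is inspired by Clarkson's reweighting [18], and the dyadic schedule by lazy updates in interior point methods [19].

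**Open questions.**

- Our bounds count queries. Between queries the algorithm solves explicit convex programs. For which uncertainty sets can the gate count be brought near $d$ times the query count?
- Some aggregators admit fewer than $N$ queries. Which parameter of $g$ determines the complexity in general?
- At high accuracy, can $\epsilon^{-2}$ be replaced by $d\log(1/\epsilon)$?

## 2 Preliminaries

**Model and notation.** Calls to $O_f$, its inverse and their controlled versions cost one query each. Everything independent of the oracle is free, including the exact solution of explicitly given convex programs. Real numbers are stored with as much precision as needed. Inequalities between vectors hold coordinatewise, and $\mathbf 1$ is the all-ones vector. A bar denotes an average over rounds.

**Basic quantum algorithms.** We use three known subroutines.

**Proposition 1 (Search [20]).** *Let $C\subseteq[N]$ be a known nonempty set in which markedness can be tested with $O(1)$ queries, and let $\pi\in(0,1]$. With $O(\pi^{-1/2}\log(1/\delta))$ queries one can return either a marked element or "none". If at least a $\pi$ fraction of $C$ is marked, the answer is "none" with probability at most $\delta$.*

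**Proposition 2 (Largest entries [21]).** *The $k$ largest of at most $N$ numbers, each computable with $O(1)$ queries, can be found with probability $1-\delta$ using $O(\sqrt{Nk}\log(1/\delta))$ queries.*

**Proposition 3 (Approximate subgradients [22]; see also [23]).** *Let $f\colon\mathbb R^d\to\mathbb R$ be convex with a known Lipschitz constant. For any $z$ and $\alpha_0,\alpha_1>0$, one can use $O(\log(d/\delta))$ sufficiently precise value queries to find $\xi$ such that, with probability $1-\delta$,*
$$f(y)\ge f(z)+\langle\xi,y-z\rangle-\alpha_1\|y-z\|-\alpha_0\qquad\text{for all }y.$$

We run every subroutine with an inverse polynomial failure probability, small enough for a union bound. We analyze the event that all of them succeed. A run that exceeds its stated query bound is aborted.

## 3 Quantum algorithm for arbitrary aggregators

We treat a regularized problem from which both upper bounds follow. Fix any norm on $\mathbb R^d$, and measure Lipschitz and smoothness constants in it. Let $\mathcal X$ be a known compact convex set of diameter at most $D$. Let $\psi$ be known, continuous and $\lambda$-strongly convex on $\mathcal X$. For a partition $B_1,\dots,B_n$ of $[N]$ and an aggregator $g$ on $\mathbb R^n$, put

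$$\phi_a(x)=\max_{i\in B_a}f_i(x),\qquad P(x)=g(\phi(x))+\psi(x).\tag{3}$$

The *smooth case* is the one in which all blocks are singletons and all losses are $L_g$-smooth.

**Theorem 3.** *Let $\Gamma=L_f^2/(\lambda\epsilon)$, or in the smooth case $\Gamma=L_g/\lambda$. With probability $1-\delta$, Algorithm 2 finds an $\epsilon$-minimizer of $P$ over $\mathcal X$ using $\tilde O(\sqrt{N(n+\Gamma)}+\Gamma)$ queries. The hidden factor is polylogarithmic in $N$, $d$, $1/\delta$, $2+\Gamma$ and $2+L_fD/\epsilon$.*

### 3.1 Quantum averaging of proposals

This subsection does not involve $g$. Set
$$\ell=\lceil\log_2N\rceil+1,\qquad\theta=\frac1{2\ell^2},\qquad\beta=\frac{\theta}{8\ell}.$$

**Definition 1.** Fix tolerances $\sigma_1,\dots,\sigma_N>0$. A *proposer* displays a pair $(z,v)\in\mathcal X\times\mathbb R^N$. The *violation* of index $i$ is $b_i=(f_i(z)-v_i)/\sigma_i$. A *complaint* is an index with $b_i\ge\beta$, and its *size* is $b_i$. The displayed pair changes only when a complaint is lodged. The proposer has *budget* $M\ge1$ if the sizes in every possible sequence of complaints sum to at most $M$.

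Given $M$, set
$$K=\min\{N,M\},\qquad \pi=K/N,\qquad m=\lceil\tfrac12\log_2K\rceil,\qquad T=2^m.$$
Algorithm 1 records $T$ pairs $(z_t,v_t)$. For an interval $I\subseteq[T]$ with averages $\bar z_I$ and $\bar v_I$, the *debt* of index $i$ is

$$E_i(I)=\frac{|I|}{T}\cdot\frac{f_i(\bar z_I)-\bar v_{I,i}}{\sigma_i}.\tag{4}$$

A debt can be computed from one value of $f_i$. By Jensen's inequality, the debt of an interval is at most the sum of the debts over any partition of it into intervals. An interval is *dyadic* if it has the form $\{k2^j+1,\dots,(k+1)2^j\}$.

> **Algorithm 1: Quantum averaging.**
>
> Give every index rank $0$. The class $C_k$ is the set of indices whose current rank is $k$. For $t=1,\dots,T$:
>
> 1. For $j=0,\dots,m$ in this order, search every nonempty class for an index with $b_i\ge2^j\beta$, using Proposition 1 with fraction $\pi4^{-j}$. As soon as an index is found, lodge it as a complaint and restart this step.
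> 2. Record the displayed pair as $(z_t,v_t)$.
> 3. For every dyadic $I$ ending at $t$, consider the indices whose rank was the same in all rounds of $I$. Find their $\lceil K(|I|/T)^2\rceil$ largest debts $E_i(I)$, or all of them if there are fewer. Flag the indices found that have $E_i(I)>\theta$.
> 4. Raise the rank of every index flagged in this round by one.

**Lemma 1.** *Against a proposer with budget $M$, Algorithm 1 lodges at most $M/\beta$ complaints and makes $\tilde O(\sqrt{NM}+M)$ queries. Its recorded pairs satisfy*
$$f_i(\bar z)\le\bar v_i+\sigma_i\qquad\text{for every }i\in[N].$$

*Proof.* The bound on the number of complaints is immediate, so the algorithm terminates. Write $b_{t,i}$ for the violations of $(z_t,v_t)$ and $C_{k,t}$ for class $k$ in round $t$. Put $e_{t,i}=b_{t,i}$ if $b_{t,i}\ge\beta$, and $e_{t,i}=0$ otherwise.

*Second moments.* A pair is recorded only after all searches return "none". Hence, for each nonempty class and each $j\le m$,
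$$\big|\{i\in C_{k,t}:b_{t,i}\ge2^j\beta\}\big|<\pi4^{-j}|C_{k,t}|.$$
For $j=m$ the right side is at most $K/T^2\le1$, so that set is empty. Summing over the ranges $[2^j\beta,2^{j+1}\beta)$ for $j<m$ gives

$$b_{t,i}<T\beta\quad\text{for all }i,\qquad\sum_{i\in C_{k,t}}e_{t,i}^2\le4m\beta^2\pi|C_{k,t}|.\tag{5}$$

*Few indices run up a debt.* Suppose that $i$ has rank $k$ throughout $I$ and that $E_i(I)>\theta$. Since $E_i(I)\le\beta+T^{-1}\sum_{t\in I}e_{t,i}$, we have $\sum_{t\in I}e_{t,i}>T\theta/2$. Cauchy–Schwarz gives $\sum_{t\in I}e_{t,i}^2>T^2\theta^2/(4|I|)$. By (5) and $16m\beta^2/\theta^2\le1/4$, the number of such indices is at most

$$\frac{\pi|I|}{4T^2}\sum_{t\in I}|C_{k,t}|.\tag{6}$$

The sum of (6) over $k$ is $\frac14K(|I|/T)^2$. Therefore Step 3 flags *every* index that has constant rank on $I$ and debt above $\theta$.

*Ranks stay small.* Let $N_k$ be the number of indices that ever reach rank $k$. Then $|C_{k,t}|\le N_k$. The sum of $(|I|/T)^2$ over all dyadic intervals is $\sum_{j\le m}2^j/T<2$. Summing (6) over $I$ thus gives $N_{k+1}\le N_k/2$. Since $N2^{-\ell}<1$, all ranks are below $\ell$.

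*Correctness.* Fix $i$, and split $[T]$ into the at most $\ell$ maximal intervals on which its rank is constant. Consider one of them. Its last round has debt below $\beta\le\theta$, by (5). The earlier rounds form a disjoint union of at most $2m$ dyadic intervals. Each of these has debt at most $\theta$, since otherwise $i$ would have been promoted at its end. Hence
$$E_i([T])\le\ell(2m+1)\theta\le2\ell^2\theta=1,$$
which is the claimed inequality.

*Queries.* An execution of Step 1 that stops at level $j$ costs $\tilde O(2^j/\sqrt\pi)$ and produces a complaint of size at least $2^j\beta$. All such executions together cost $\tilde O(M/\sqrt\pi)$. The $T$ executions that finish cost $\tilde O(T^2/\sqrt\pi)$, and $T^2<4M$. Moreover, $M/\sqrt\pi=\max\{M,\sqrt{NM}\}$.

Step 3 costs $\tilde O(\sqrt{NK}\,|I|/T+\sqrt N)$ for an interval $I$. There are fewer than $2T$ dyadic intervals, of total length $(m+1)T$. Their total cost is therefore $\tilde O(\sqrt{NK})$. ∎

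### 3.2 A proposer for every aggregator

Let $x_0$ minimize $\psi$ on $\mathcal X$. Compute $\phi(x_0)$ with Proposition 2, at cost $\tilde O(\sum_a\sqrt{|B_a|})=\tilde O(\sqrt{Nn})$. Define
$$\Delta=\max\{2L_fD,\epsilon\},\qquad\rho=\frac{\epsilon}{4n\Delta},\qquad\tilde g(v)=g(v)+\rho\sum_a\big(v_a-\phi_a(x_0)\big).$$
The function $\tilde g$ is $2$-Lipschitz in $\ell_\infty$, and all coordinates of its subgradients are at least $\rho$. Put $\tilde P=\tilde g\circ\phi+\psi$. Then $|\tilde P-P|\le\epsilon/4$ on $\mathcal X$, so it suffices to minimize $\tilde P$ within $\epsilon/2$.

For $\mu>0$ define

$$g_\mu(v)=\min_{s>0}\Big\{\tilde g(v+s)-\mu\sum_a\log s_a\Big\}.\tag{7}$$

**Lemma 2.** *The minimum in (7) is attained at a unique $s$. The function $g_\mu$ is convex, nondecreasing and differentiable. Its gradient $p=\nabla g_\mu(v)$ belongs to $\partial\tilde g(v+s)$ and satisfies $p_as_a=\mu$ for all $a$. In particular, the affine function $h_v(w)=\tilde g(v+s)+\langle p,w-v-s\rangle$ satisfies*

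$$h_v\le\tilde g,\qquad h_v(v)=\tilde g(v+s)-n\mu.\tag{8}$$

*Proof.* The minimand is strictly convex. It tends to infinity at the boundary and at infinity, because $\tilde g(v+s)\ge\tilde g(v)+\rho\sum_as_a$. The optimality condition says that $p=(\mu/s_a)_a$ lies in $\partial\tilde g(v+s)$. Convexity and monotonicity survive the minimization over $s$. Near $v$, the function $g_\mu(w)$ is bounded above by the smooth function $\tilde g(v+s)-\mu\sum_a\log(s_a+v_a-w_a)$, with equality at $w=v$. Its only subgradient at $v$ is therefore $p$. ∎

Let $\mathcal X^+=\{2y-z:y,z\in\mathcal X\}$. This set contains $\mathcal X$, and each of its points is within $2D$ of each point of $\mathcal X$. A *model* is a vector $\hat\phi$ of convex $2L_f$-Lipschitz functions with $\hat\phi\le\phi$ on $\mathcal X^+$.

Put $\eta=\beta\epsilon/96$. A *cut* of $f_i$ at $z\in\mathcal X$ is a $2L_f$-Lipschitz affine function $c$ with $c\le f_i$ on $\mathcal X^+$ and $c(z)\ge f_i(z)-\eta$. In the smooth case we also require

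$$f_i(y)\le c(y)+\tfrac{L_g}2\|y-z\|^2+\eta\qquad\text{on }\mathcal X^+.\tag{9}$$

An exact tangent is a cut. Appendix A.1 shows how to obtain a cut from $\tilde O(1)$ value queries.

**Definition 2.** A *certificate with gap $\gamma$* consists of a model $\hat\phi$, a point $x\in\mathcal X$, tolerances $\sigma\in\mathbb R^n$, a number $\Lambda$, and an affine function $h\le\tilde g$ with slope $q$, such that:

- **(C1)** $h(\hat\phi(z))+\psi(z)\ge\Lambda$ for all $z\in\mathcal X$;
- **(C2)** $\tilde g(\phi(x)+\sigma)+\psi(x)\le\Lambda+\gamma$;
- **(C3)** $\sigma_a\ge\gamma/12$ and $q_a\sigma_a\ge\gamma/(12n)$ for all $a$.

Since $q>0$, condition (C1) persists when the model increases, and it implies $\min\tilde P\ge\Lambda$. By (C2), $x$ is a $\gamma$-minimizer of $\tilde P$.

**Initial certificate.** Apply Lemma 2 at $v=\phi(x_0)$ with $\mu=\Delta/n$, and take

$$\hat\phi\equiv v-\Delta\mathbf 1,\quad x=x_0,\quad\sigma=s+\tfrac\Delta2\mathbf 1,\quad h=h_v,\quad\Lambda=h(v)+\psi(x_0)-2\Delta.\tag{10}$$

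Condition (C1) holds because $\|q\|_1\le2$ and $x_0$ minimizes $\psi$. By (8), $\tilde g(v+\sigma)\le h(v)+2\Delta$, which gives (C2) with $\gamma=4\Delta$. Finally, $\sigma_a\ge\Delta/2$ and $q_a\sigma_a\ge\Delta/n$ give (C3).

**The proposer.** Given a certificate with gap $\gamma$, put
$$\mu=\frac\gamma{4n},\qquad G=\tfrac12(h+g_\mu),\qquad\Phi(\hat\phi)=\min_{z\in\mathcal X}\big\{G(\hat\phi(z))+\psi(z)\big\}.$$
The proposer displays the minimizer $z$. To each $i\in B_a$ it assigns the value $\hat\phi_a(z)$ and the tolerance $\sigma_a$. On a complaint $i\in B_a$, it computes a cut $c$ of $f_i$ at $z$ and replaces $\hat\phi_a$ by $\max\{\hat\phi_a,c\}$. The function $G$ and the tolerances stay fixed.

The two halves of $G$ have different roles. The fixed affine half guarantees progress on every complaint. The barrier half supplies the tolerances of the next certificate.

**Lemma 3.** *If $\gamma\ge\epsilon/2$, this proposer has budget $M=O\big(\beta^{-1}(n+\Gamma)\log(12\Delta/\epsilon)\big)$.*

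*Proof.* We bound the range of $\Phi$ and then its increase per complaint.

The minimizer in (7) has $s_a=\mu/p_a\le\mu/\rho$. Hence $g_\mu\ge h-n\mu\log(\mu/\rho)$, and (C1) gives $\Phi\ge\Lambda-\frac\gamma8\log(\mu/\rho)$. For an upper bound, take $z=x$ and $s=\sigma$. Conditions (C2) and (C3) give $\Phi\le\Lambda+\gamma-\frac\gamma8\log(\gamma/12)$. The total increase of $\Phi$ is therefore at most

$$\gamma+\frac\gamma8\log\frac{12\mu}{\rho\gamma}=\gamma+\frac\gamma8\log\frac{12\Delta}{\epsilon}.\tag{11}$$

Consider a complaint $i\in B_a$ of size $b$, and let $r=f_i(z)-\hat\phi_a(z)=b\sigma_a$. Then $r\ge\beta\gamma/12\ge4\eta$. Take any $z'\in\mathcal X$ and put $u=\|z'-z\|$. Raising coordinate $a$ of its argument raises $G$ at rate at least $q_a/2$. Together with strong convexity, this shows that the new model objective at $z'$ is at least

$$\Phi(\hat\phi)+\frac\lambda2u^2+\frac{q_a}2\max\{0,\ c(z')-\hat\phi_a(z')\}.\tag{12}$$

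Lipschitz continuity gives $c(z')-\hat\phi_a(z')\ge\frac34r-4L_fu$. In the smooth case, let $z''=2z'-z\in\mathcal X^+$. Convexity of the model and (9) give
$$\hat\phi_a(z')\le\tfrac12\big(f_i(z)-r+f_i(z'')\big)\le c(z')-\tfrac r4+L_gu^2.$$
Define $u_0^2=r^2/(64L_f^2)$, or $u_0^2=r/(8L_g)$ in the smooth case. Whenever $u\le u_0$ we have $c(z')-\hat\phi_a(z')\ge r/8$. By (12), $\Phi$ increases by at least
$$\min\Big\{\frac{q_ar}{16},\ \frac{\lambda u_0^2}2\Big\}.$$

By (C3), the first term is at least $b\gamma/(192n)$. Since $r\ge b\gamma/12$ and $r\ge\beta\epsilon/24$, the second is $\Omega(\beta b\gamma/\Gamma)$ in either case. Each complaint thus raises $\Phi$ by $\Omega(\beta b\gamma/(n+\Gamma))$. Comparison with (11) proves the lemma. ∎

Now run Algorithm 1 against this proposer. Let $\hat\phi_t$ be the model when $z_t$ is recorded, and from here on write $v_t=\hat\phi_t(z_t)\in\mathbb R^n$. Let $s_t$, $p_t$ and $h_t=h_{v_t}$ be given by Lemma 2. Put $W_t=\tilde g(v_t+s_t)+\psi(z_t)$, and define

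$$x'=\frac{x+\bar z}2,\qquad\sigma'=\frac{\bar s}2+\frac\gamma{16}\mathbf 1,\qquad h'=\frac{h+\bar h}2,\qquad\Lambda'=\frac{\Lambda+\bar W-n\mu}2.\tag{13}$$

These quantities require no further queries.

**Lemma 4.** *The final model together with (13) is a certificate with gap $\gamma'=3\gamma/4$.*

*Proof.* Clearly $h'\le\tilde g$.

*(C1).* Fix $z\in\mathcal X$ and $\tau\in(0,1]$. Compare $z_t$ with $z_t+\tau(z-z_t)$. By convexity of $\hat\phi_t$ and $\psi$ and monotonicity of $G$,
$$G(v_t)\le G\big(v_t+\tau(\hat\phi_t(z)-v_t)\big)+\tau\big(\psi(z)-\psi(z_t)\big).$$
Subtract $G(v_t)$, divide by $\tau$ and let $\tau\to0$. Since $\nabla G(v_t)$ is the slope of $\frac12(h+h_t)$, we obtain
$$\tfrac12(h+h_t)(\hat\phi_t(z))+\psi(z)\ \ge\ \tfrac12(h+h_t)(v_t)+\psi(z_t)\ \ge\ \tfrac12(\Lambda+W_t-n\mu).$$
The last step uses the old (C1) and (8). Replacing $\hat\phi_t$ by the final model can only increase the left side. Averaging over $t$ proves (C1).

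*(C2).* Lemma 1 gives $\phi(\bar z)\le\bar v+\sigma$. Hence
$$\phi(x')+\tfrac12\bar s\ \le\ \tfrac12\big(\phi(x)+\sigma\big)+\tfrac12(\bar v+\bar s).$$
Monotonicity, convexity and the old (C2) now give
$$\tilde g\big(\phi(x')+\tfrac12\bar s\big)+\psi(x')\le\tfrac12(\Lambda+\gamma)+\tfrac12\bar W=\Lambda'+\tfrac58\gamma.$$
Adding $\frac\gamma{16}\mathbf 1$ to the argument of $\tilde g$ costs at most $\gamma/8$.

*(C3).* We have $\sigma'_a\ge\gamma/16=\gamma'/12$. Since $p_{t,a}s_{t,a}=\mu$ in every round, Cauchy–Schwarz gives $\bar p_a\bar s_a\ge\mu$. The slope $q'$ of $h'$ is at least $\bar p/2$, so $q'_a\sigma'_a\ge\mu/4=\gamma'/(12n)$. ∎

### 3.3 Quantum query complexity

> **Algorithm 2: Minimizing an aggregated loss.**
>
> 1. Form the certificate (10), with $\gamma=4\Delta$.
> 2. While $\gamma>\epsilon/2$, run Algorithm 1 against the proposer of Section 3.2, update the certificate by (13), and set $\gamma\leftarrow3\gamma/4$.
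> 3. Return $x$.

*Proof of Theorem 3.* By Lemma 4, the output minimizes $\tilde P$ within $\epsilon/2$, and hence $P$ within $\epsilon$. There are $O(\log(12\Delta/\epsilon))$ iterations. In each one, Lemma 3 gives $M=\tilde O(n+\Gamma)$. By Lemma 1, the searches and cuts of an iteration cost $\tilde O(\sqrt{NM}+M)$ queries. Initialization costs $\tilde O(\sqrt{Nn})$, and $n\le\sqrt{Nn}$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Apply Theorem 3 with $\mathcal X=\mathbb B_R$, $\psi(x)=\epsilon\|x\|^2/(2R^2)$ and accuracy $\epsilon/2$. Since $0\le\psi\le\epsilon/2$, the output solves (1). Here $\Gamma=2(L_fR/\epsilon)^2$, which gives the bound of Theorem 2. For $n=N$ it becomes $\tilde O(N+\Gamma)$.

For smooth losses, Theorem 3 solves a proximal subproblem with $\lambda\ge L_g/N$ to high accuracy using $\tilde O(N)$ queries. An accelerated proximal method needs $O(1+\sqrt{L_gR^2/(N\epsilon)})$ such subproblems. Appendix A.2 gives the details. ∎

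The nonsmooth argument works in any norm. If $\mathcal X$ carries a $1$-strongly convex regularizer with range $\Theta$, it gives $\tilde O(N+L_f^2\Theta/\epsilon^2)$ queries for every aggregator.

## 4 Quantum lower bound

By rescaling, take $L_f=R=1$.

**Theorem 4.** *Let $\epsilon<1/40$, and split the losses into $n$ blocks of equal size. The following bounds hold even if the oracle also returns subgradients.*

1. *For all sufficiently large $n$, some uncertainty set on $[n]$ requires $\Omega(\sqrt{Nn})$ queries, already for affine losses in one dimension.*
2. *For $N\ge2$ and $d\ge\epsilon^{-2}$, the full simplex requires $\Omega(\min\{N,\sqrt N/\epsilon\})$ queries.*
3. *In sufficiently high dimension, every uncertainty set requires $\Omega(\epsilon^{-2})$ queries.*

The proof is in Appendix B. Parts 1 and 3 with $n=N$ complete Theorem 1, and for bounded $N$ part 3 alone suffices. All three parts together complete Theorem 2. Indeed, part 2 covers the term $\sqrt{Nn}$ for bounded $n$, and part 3 covers $\sqrt N/\epsilon$ when $N<\epsilon^{-2}$.

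For $n=N$, the proof of part 1 also shows that evaluating $F$ at one point to constant accuracy takes $\Omega(N)$ queries. Place that uncertainty set on half of the indices, place the full simplex on the other half, and take the convex hull. Either half can be switched off by making its losses very negative constants. For this single set, evaluation has no asymptotic quantum speedup. Yet for $N\ge\epsilon^{-2}$, minimization takes $\tilde\Theta(N)$ quantum queries and, by [3], $\Omega(N\epsilon^{-2/3})$ classical queries.

## References

[1] A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, 2013.

[2] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[3] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.

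[4] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[5] Y. Carmon, D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

[6] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021. arXiv:2010.01801.

[7] H. Wang, C. Zhang, T. Li. Near-optimal quantum algorithm for minimizing the maximal loss. *ICLR*, 2024. arXiv:2402.12745.

[8] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. *Physical Review A*, 2022.

[9] N. Doikov, Y. Nesterov. High-order optimization methods for fully composite problems. *SIAM J. Optimization*, 2022.

[10] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[11] Y. Zhang, C. Zhang, C. Fang, L. Wang, T. Li. Quantum algorithms and lower bounds for finite-sum optimization. *ICML*, 2024.

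[12] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.31.1, 2026.

[13] J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.

[14] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[15] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optimization*, 2015.

[16] J.-L. Goffin, J.-P. Vial. Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method. *Optimization Methods and Software*, 2002.

[17] N. Wiebe, A. Kapoor, K. Svore. Quantum perceptron models. *NeurIPS*, 2016.

[18] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[19] Y. T. Lee, S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

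[20] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.

[21] C. Dürr, M. Heiligman, P. Høyer, M. Mhalla. Quantum query complexity of some graph problems. *SIAM J. Computing*, 2006.

[22] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 2020.

[23] S. Chakrabarti, A. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum*, 2020.

[24] N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optimization*, 2020.

[25] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[26] R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.

[27] B. Reichardt. Reflections for quantum query algorithms. *SODA*, 2011.

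[28] S. Kimmel. Quantum adversary (upper) bound. *Chicago J. Theoretical Computer Science*, 2013.

[29] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Computing*, 1997.

## Appendix A Proof details of the upper bound

### A.1 Cuts from function values

Apply Proposition 3 to $f_i$ at $z$ with $\alpha_1\le L_f$, and set
$$c(y)=f_i(z)+\langle\xi,y-z\rangle-2D\alpha_1-\alpha_0.$$
Then $c\le f_i$ on $\mathcal X^+$. Sending $y$ to infinity along rays in Proposition 3 shows that the dual norm satisfies $\|\xi\|_*\le L_f+\alpha_1\le2L_f$.

In the smooth case, every unit vector $e$ and every $t>0$ satisfy
$$t\langle\xi-\nabla f_i(z),e\rangle\le\tfrac{L_g}2t^2+\alpha_1t+\alpha_0.$$
Hence $\|\xi-\nabla f_i(z)\|_*\le\alpha_1+\sqrt{2L_g\alpha_0}$. For sufficiently small $\alpha_0$ and $\alpha_1$, both $c(z)\ge f_i(z)-\eta$ and (9) hold. This choice affects the precision of the queries but not their number.

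### A.2 Acceleration for smooth losses

We use the contracting proximal method [24], with the regularization level chosen as in [25]. Put
$$\lambda=\max\{L_g/N,\ \epsilon/R^2\},\qquad J=\lceil2R\sqrt{\lambda/\epsilon}\rceil,\qquad\tau_k=\frac2{k+2}.$$
Start from $x_0=u_0=0$. For $k=0,\dots,J-1$, let $u_{k+1}$ be a $\zeta$-minimizer over $\mathbb B_R$ of
$$H_k(u)=F\big((1-\tau_k)x_k+\tau_ku\big)+\tfrac{\lambda\tau_k^2}2\|u-u_k\|^2,$$
and set $x_{k+1}=(1-\tau_k)x_k+\tau_ku_{k+1}$.

As functions of $u$, the losses are $\tau_k^2L_g$-smooth. Theorem 3 therefore applies with $\Gamma=L_g/\lambda\le N$ and costs $\tilde O(N)$ queries. We run it with failure probability $1/(3J)$.

Let $x^*$ minimize $F$, and let $u^+$ minimize $H_k$. Strong convexity gives
$$H_k(u^+)+\tfrac{\lambda\tau_k^2}2\|x^*-u^+\|^2\le H_k(x^*),\qquad\|u_{k+1}-u^+\|\le\sqrt{2\zeta/(\lambda\tau_k^2)}.$$
Also $\|x^*-u_{k+1}\|^2\le\|x^*-u^+\|^2+4R\|u_{k+1}-u^+\|$. Write $A_k=F(x_k)-F(x^*)$ and $\zeta'=\zeta+2R\sqrt{2\lambda\zeta}$. Convexity of $F$ yields
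$$A_{k+1}+\tfrac{\lambda\tau_k^2}2\|x^*-u_{k+1}\|^2\le(1-\tau_k)A_k+\tfrac{\lambda\tau_k^2}2\|x^*-u_k\|^2+\zeta'.$$

Divide by $\tau_k^2$ and sum, using $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. This gives
$$A_J\le\frac{2\lambda R^2}{(J+1)^2}+J\zeta'\le\frac\epsilon2+J\zeta'.$$
A choice $\zeta=\epsilon/\mathrm{poly}(J)$ makes the last term at most $\epsilon/2$. The total cost is $\tilde O(JN)=\tilde O(N+\sqrt{NL_gR^2/\epsilon})$. ∎

## Appendix B Proof details of the lower bound

Write $Q$ for bounded-error quantum query complexity. We use three known facts.

- The acceptance probability of a $t$-query algorithm is a polynomial of degree at most $2t$ in the input bits, and $Q(\mathrm{Parity}_k)=\Omega(k)$ [26].
- For partial Boolean functions, block composition satisfies $Q(A\circ B)=\Theta(Q(A)Q(B))$ [27, 28].
- Let $\mathrm{Side}_s$ ask which half of a $2s$-bit string contains its unique $1$. Then $Q(\mathrm{Side}_s)=\Omega(\sqrt s)$ [29].

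**Lemma 5.** *For all large $k$ there are nonempty sets $S_0,S_1\subseteq\{0,1\}^k$, at Hamming distance greater than $k/10$, such that deciding which one contains the input takes $\Omega(k)$ quantum queries.*

*Proof.* A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. By a union bound over random matrices, some $\lfloor k/2\rfloor\times k$ matrix over $\mathbb F_2$ has no nonzero kernel vector of weight at most $k/10$. Let $S_0$ be its row space. Since $|S_0|2^{0.47k}<2^k$, some $w$ is at distance greater than $k/10$ from $S_0$. Put $S_1=S_0+w$.

Under the uniform distribution on either set, any $\lfloor k/10\rfloor$ coordinates are independent and uniform. Every polynomial of degree at most $k/10$ therefore has the same mean on both sets. A successful algorithm must make more than $k/20$ queries. ∎

*Proof of Theorem 4.*

**Part 1.** Put $k=\lfloor(n-2)/2\rfloor$ and $s=N/n$. For $j\le k$, the losses in blocks $2j-1$ and $2j$ are the constants given by the bits of an instance of $\mathrm{Side}_s$. The two block maxima are then $a_j$ and $1-a_j$, where $a_j$ is the answer to that instance. Fill block $n-1$ with the loss $x$ and block $n$ with the loss $-x$. Any remaining block is zero.

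For $c\in\{0,1\}^k$, let $u_c$ be the uniform distribution on the blocks $\{2j-c_j:j\le k\}$. Then $\langle u_c,\phi(x)\rangle=1-\mathrm{dist}(a,c)/k$. Take
$$U=\mathrm{conv}\Big(\{\tfrac12(u_c+e_{n-1}):c\in S_0\}\cup\{\tfrac12(u_c+e_n):c\in S_1\}\Big).$$
If $a\in S_0$, then
$$F(x)=\tfrac12\max\{1+x,\ 1-\mathrm{dist}(a,S_1)/k-x\}.$$
This is at least $1/2$ for $x\ge0$, and at most $1/2-1/40$ at $x=-1/20$. So every $\epsilon$-minimizer is negative. Symmetrically, every $\epsilon$-minimizer is positive if $a\in S_1$. The value $F(-1)$ also separates the two cases: it is below $0.95$ in the first and equals $1$ in the second.

A query to the losses can be simulated with $O(1)$ queries to the bits. Lemma 5 and the composition theorem give the bound $\Omega(k\sqrt s)=\Omega(\sqrt{Nn})$.

**Part 2.** With the full simplex, $F=\max_if_i$. Put $k=\min\{\lfloor N/2\rfloor,\lfloor1/(4\epsilon^2)\rfloor\}$ and $s=\lfloor N/(2k)\rfloor$. Assign one loss to each bit of $k$ instances of $\mathrm{Side}_s$. The marked bit of instance $j$ receives the loss $x_j$ or $-x_j$, according to its half. All other losses equal $-1$.

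The minimum of $F$ on the unit ball is $-k^{-1/2}\le-2\epsilon$. An $\epsilon$-minimizer therefore has $F<0$, so its signs reveal all $k$ answers and hence their parity. The composition theorem gives $\Omega(k\sqrt s)=\Omega(\min\{N,\sqrt N/\epsilon\})$.

**Part 3.** If all losses equal $f$, then $F=f$ for every uncertainty set. By [6, Theorem 5], minimizing one convex $1$-Lipschitz function on the unit ball in sufficiently high dimension takes $\Omega(\epsilon^{-2})$ quantum value and subgradient queries. ∎
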